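# Optimal Adaptive LQG Control without Detectability: A Necessary and Sufficient Condition for Semialgebraic Classes of Stabilizable Systems with Nondegenerate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time adaptive linear quadratic Gaussian control with full state observation and an ergodic cost with weights $Q\ge0$, $R>0$. Detectability is not assumed. The unknown system lies in a given semialgebraic class of stabilizable systems. The noise must be nondegenerate only for those members that have exponentially unstable modes hidden from the cost. We prove that one adaptive law attains the known-parameter minimal cost almost surely on the whole class if and only if the class contains no *obstruction*. An obstruction is a smooth family of systems along which the variation of the optimal gain, evaluated on the growing hidden trajectories, is not negligible against the variation of the drift. On such a family, every adaptive law is almost surely strictly suboptimal for almost every member. Repeated eigenvalues, Jordan blocks and hidden modes on the imaginary axis are allowed. In particular, one law is optimal for all stabilizable $n$-dimensional systems with nondegenerate noise if and only if $Q=0$ or $\operatorname{rank}Q\ge n-1$.

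## I. Introduction

A basic question about learning from data is whether a controller that must learn its plant can do as well, in the long run, as one that knows the plant from the start. Adaptive control usually approaches it through certainty equivalence: the current estimate is used as if it were the true parameter [1]. This works when a small parameter error causes only a small control error.

For the ergodic quadratic cost, optimal adaptive controls have been constructed under progressively weaker sufficient conditions. Open-loop stable systems were treated in [2]. Controllable and observable systems were treated in [3] in discrete time and in [4] in continuous time. Liu, Zhao, Tan and Lü [5], whose paper is our starting point, showed that it suffices for $(A,B)$ to be stabilizable and $(A,Q^{1/2})$ detectable.

The closest later work is by Liu and Zhao [6]. In discrete time, and with possibly indefinite $Q$, they assume that the algebraic Riccati equation (ARE) has a stabilizing solution, and they attain the cost of that solution. For $Q\ge0$ this leaves two cases. If a mode hidden from the cost lies on the stability boundary, there is no stabilizing solution. If a hidden mode is exponentially unstable, the stabilizing solution is in general not optimal, since it is cheaper to let that mode grow.

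In the related literature on reinforcement learning, the emphasis is on how fast the cost of the stabilizing solution is approached [7], [8], [9]. Conditions that compare the derivative of the optimal gain with the Fisher information separate logarithmic from square-root regret [10], [11], [12]. Our condition makes a comparison of the same kind, but along exponentially growing trajectories, and it decides whether the optimal average cost can be reached at all. The underlying effect is known for explosive autoregressions, where estimation error has a nonvanishing influence on forecasts [13]. With repeated explosive roots, least squares can even be inconsistent [14].

In this paper, detectability is replaced by a condition that is both necessary and sufficient. We consider any semialgebraic class of stabilizable systems whose members with hidden exponentially unstable modes have nondegenerate noise. The contributions are as follows.

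1. If the class contains no obstruction (Definition 2.6), we construct an adaptive law that is optimal for every member. This contains the optimality theorem of [5], including degenerate noise, and covers hidden modes on the imaginary axis.
2. If the class contains an obstruction, every adaptive law almost surely fails to be optimal at almost every point of the obstruction.
3. We determine the weights $Q$ for which stabilizability and nondegenerate noise alone suffice. We also show that adding a faster unstable mode can make optimal adaptation possible.

Several tools are borrowed. Sparse probing is used in [17], and elimination of falsified candidates in [16]. Enumerating compact hypotheses so as to err only finitely often follows Dembo and Peres [15]. The reduction to the subspace reached by input and noise is from [5]. Proving lower bounds at almost every parameter by means of a prior goes back to Le Cam [18].

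Section II formulates the problem, the condition and the estimator. Section III gives the control law and the main results, which are proved in Section IV. Section V concludes, and the lemmas are proved in the Appendix.

## II. Problem Formulation

### A. Notations

We write $\partial$ for the time derivative and reserve dots for derivatives with respect to parameters. Put
$$\|f\|_t^2=\int_{t-1}^t|f(s)|^2ds,\qquad |u|_R^2=u^{\mathsf T}Ru,\qquad \operatorname{Im}(A|B)=\sum_{j<n}A^j\operatorname{Im}B .$$
Positive constants $c,C$ may change from line to line. They may depend on the true system and on the sample path, but not on time. Three standard facts are used.

**(F1)** Let $p(\partial)f=0$, where $p$ is a monic polynomial of bounded degree with bounded coefficients. Then
$$\|f\|_t,\qquad \sup_{t-1\le s\le t}\Big|\int_{t-1}^sf\Big|,\qquad \sum_{j<\deg p}|\partial^jf(t')|\quad(|t'-t|\le2)$$
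are comparable, with uniform constants. If $p$ is fixed and its roots have positive real parts, then also $\int_{-\infty}^t|f|^2\le C\|f\|_t^2$. This follows from equivalence of norms, compactness and translation invariance.

**(F2)** [19] A set is semialgebraic if it is a finite Boolean combination of polynomial inequalities. Sets defined from such sets by first-order formulas are semialgebraic. Finitely many semialgebraic sets admit a common cylindrical decomposition into finitely many real-analytic cells. In particular, each is a countable union of compact sets. A semialgebraic subset of a semialgebraic manifold with empty interior has a closure of smaller dimension.

**(F3)** [20] If $Y$ has a log-concave law and $\mathsf p$ is a polynomial of degree at most $d$ with $E\,\mathsf p(Y)^2=1$, then $P(|\mathsf p(Y)|\le\eta)\le C_d\,\eta^{1/d}$.

### B. LQG Control

Consider the system
$$dx=(Ax+Bu)\,dt+dW,\qquad W=Dw, \tag{1}$$
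where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $x(0)$ is deterministic and $w$ is a standard Wiener process. The unknown parameter is $\theta=(A,B,\Sigma)$ with $\Sigma=DD^{\mathsf T}$. For known $Q\ge0$ and $R>0$, the cost is
$$J=\limsup_{T\to\infty}\frac1T\int_0^T(x^{\mathsf T}Qx+u^{\mathsf T}Ru)\,dt. \tag{2}$$

Let $N=\bigcap_{j<n}\ker(QA^j)$ be the subspace hidden from the cost. Let $N^+$ be the spectral subspace of $A|_N$ for the eigenvalues with positive real part, and let $\Pi$ be the orthogonal projector onto $(N^+)^\perp$. Detectability means that $A|_N$ is Hurwitz, so it implies $N^+=0$. The following lemma is essentially classical; see [21].

**Lemma 2.1.** *Let $(A,B)$ be stabilizable. The ARE*
$$A^{\mathsf T}X+XA+Q-XBR^{-1}B^{\mathsf T}X=0 \tag{3}$$
*has exactly one solution $X\ge0$ that vanishes on $N^+$. Its kernel is $N$. With $K=-R^{-1}B^{\mathsf T}X$, the map induced by $A+BK$ on $\mathbb R^n/N$ is Hurwitz. Every adapted, locally square integrable control satisfies*
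$$J=\operatorname{tr}(\Sigma X)+\limsup_{T\to\infty}\frac1T\int_0^T|u-Kx|_R^2\,dt\quad a.s. \tag{4}$$

Thus the minimal cost with known parameters is $J^*(\theta)=\operatorname{tr}(\Sigma X)$.

Let $P^+$ be the spectral projector of $A+BK$ for the open right half-plane. Its range is $N^+$, on which $A+BK=A$. Whenever $\|u-Kx\|_t$ grows at most polynomially, the limit $\xi=\lim e^{-At}P^+x(t)\in N^+$ exists, and
$$x(t)=e^{At}\xi+\rho(t),\qquad P^+\rho(t)=-\int_t^\infty e^{A(t-s)}P^+\big[B(u-Kx)\,ds+dW\big]. \tag{5}$$

**Definition 2.2.** An *adaptive law* on a class $\mathcal C$ of parameters is a measurable rule $u(t)=U(t,x|_{[0,t]},\zeta)$ that does not depend on $\theta$. Here $\zeta$ is a random element independent of $w$. For each $\theta\in\mathcal C$, the closed loop must have a solution on $[0,\infty)$ with locally square integrable $u$. The law is *optimal on $\mathcal C$* if $J=J^*(\theta)$ a.s. for all $\theta\in\mathcal C$ and all $x(0)$.

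**Remark 2.3.** In [4], [5] a control must also satisfy $\int_0^T|u|^2=O(\int_0^T|x|^2)$. If $D\ne0$, this is automatic for controls of finite cost. Indeed, integrate (1) against bump functions on consecutive intervals of length $h$, then square and sum. For large $T$ this gives $cT\le C_h\int_0^T|x|^2+Ch\int_0^T|u|^2$, with $c,C$ independent of $h$. Now take $h$ small.

**Assumption 2.4.** The known class $\mathcal C$ is semialgebraic. For every $\theta\in\mathcal C$, the pair $(A,B)$ is stabilizable, and $\Sigma>0$ if $N^+\ne0$.

The class need not be bounded, and no stabilizing gain is given.

### C. Sensitivity of the Optimal Gain

A *smooth family* is an embedded real-analytic semialgebraic manifold $\mathcal S\subset\mathcal C$ on which $\Sigma$, $\dim N$ and $\dim N^+>0$ are constant. The maps $\Pi$ and $K$ are analytic on $\mathcal S$. For $\Pi$ this is shown in the proof of Lemma 4.1. For $K$ it follows from the implicit function theorem, applied to the stabilizing solution on $\mathbb R^n/N$.

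For a tangent vector $\dot\theta\in T_\theta\mathcal S$, let $\dot A,\dot K$ be the corresponding derivatives. For $\xi\in N^+$, put $v(t)=e^{At}\xi$ and
$$\chi_t(\theta,\xi)=\sup_{0\ne\dot\theta\in T_\theta\mathcal S}\frac{\|\dot Kv\|_t^2}{|\dot\theta|^2+\|\dot Av\|_t^2}, \tag{6}$$
with $\chi_t=0$ if $\dim\mathcal S=0$. The numerator measures the change in the optimal input. The denominator measures the information that $v$ carries about the direction $\dot\theta$.

**Lemma 2.5.** *Let $\mathcal S$ be a smooth family.*

1. *For each $\theta\in\mathcal S$ there is a nonzero polynomial $\mathsf p_\theta$ on $N^+$ such that one of two cases holds. Either $\chi_t(\theta,\xi)=O(1/t)$ whenever $\mathsf p_\theta(\xi)\neq0$, or $\liminf_t\chi_t(\theta,\xi)>0$ whenever $\mathsf p_\theta(\xi)\ne0$. In the second case we call $\theta$ **sensitive** in $\mathcal S$.*
2. *Sensitivity is expressed by a first-order formula, so the sensitive points form a semialgebraic set.*
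3. *Suppose $A|_{N^+}$ has simple eigenvalues $\lambda_a$ with eigenvectors $y_a$. Then $\theta$ is sensitive if and only if, for some $a$ and some $\dot\theta\in T_\theta\mathcal S$,*
$$\dot Ky_a\ne0\quad\text{and}\quad \dot Ay_b=0\ \text{ whenever }\operatorname{Re}\lambda_b>\operatorname{Re}\lambda_a .$$

**Definition 2.6.** An *obstruction* is a nonempty smooth family all of whose points are sensitive in it.

We also need a notion of regularity. Let $\lambda_1,\dots,\lambda_l$ be the distinct eigenvalues of $A|_{N^+}$, and put $\alpha_a=\operatorname{Re}\lambda_a$. Let $d_a$ be the size of the largest Jordan block of $A|_{N^+}$ for $\lambda_a$, and let $\xi_a$ be the component of $\xi$ in the generalized eigenspace. Then
$$v(t)=\sum_ae^{\lambda_at}c_a(t),\qquad c_a(t)=\sum_{j<d_a}\frac{t^j}{j!}(A-\lambda_a)^j\xi_a. \tag{7}$$

On a dense open subset of $\mathcal S$, the numbers $l$ and $d_a$ are locally constant. Over this subset, $\gamma_a=(\lambda_a,c_a)$ is locally an analytic function on the bundle
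$$\mathcal E=\{(\theta,\xi):\theta\in\mathcal S,\ \xi\in N^+(\theta)\}.$$
A pair $(\theta,\xi)$ over this subset is *regular* if $\deg c_a=d_a-1$ for all $a$, and each map $(\gamma_a)_{a\in I}$, $I\subset\{1,\dots,l\}$, has constant rank near it. A point $\theta$ is *regular* if it belongs to a regular pair.

**Lemma 2.7.**

1. *The regular points form a dense open semialgebraic subset of $\mathcal S$. At a regular point, $\mathsf p_\theta$ can be chosen so that $(\theta,\xi)$ is regular whenever $\mathsf p_\theta(\xi)\ne0$.*
2. *If $\mathcal C$ contains no obstruction, then $\{\theta\in\mathcal C:N^+\neq0\}$ is a finite union of disjoint semialgebraic pieces with the following property. Each nonempty section of a piece at fixed $\Sigma$ is a smooth family whose points are all regular and not sensitive.*

We always choose $\mathsf p_\theta$ as in part 1.

### D. The Set Estimator

Put $\mathcal R=\operatorname{Im}(A|B)$ and $\mathcal R_0=\operatorname{Im}(A|[B,\Sigma])$, and let $P^\perp_\theta$ be the orthogonal projector onto $\mathcal R^\perp$. In general $A$ cannot be identified outside $\mathcal R_0$. We therefore define $A^\circ=A$ on $\mathcal R_0$ and $A^\circ=-I$ on $\mathcal R_0^\perp$, and put $\theta^\circ=(A^\circ,B,\Sigma)$. If $\Sigma>0$, then $\theta^\circ=\theta$.

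Suppose $\mathcal C$ contains no obstruction. To the pieces of Lemma 2.7 add one more, consisting of all stabilizable triples with $N^+=0$ and $\theta^\circ=\theta$. By (F2), the pieces can be covered by compact sets $H_1,H_2,\dots$, each contained in one piece and with $\dim\mathcal R$ constant on it. We list each of these sets infinitely often.

Let $t_k=2^{k^2}$ and $\tau_k=t_k+2$ for $k\geq1$. Let $q_1,q_2,\dots$ be independent random $\mathbb R^m$-valued polynomials of degree less than $2n$. Their coefficients are independent and uniform on $[-1,1]$. Set $u=0$ on $[0,t_1)$ and apply the probes
$$u(t)=0\ \text{ on }[t_k,t_k+1),\qquad u(t)=k!\,q_k(t-t_k-1)\ \text{ on }[t_k+1,\tau_k). \tag{8}$$

The residual of a candidate $\theta'=(A',B',\Sigma')$ is
$$W^{\theta'}(t)=x(t)-x(0)-\int_0^t(A'x+B'u)\,ds .$$
Let $H_j(k)$ consist of those $\theta'\in H_j$ for which $\Sigma'$ equals the dyadic quadratic variation of $x$ on $[0,1]$ and, for all $r\le k$,
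$$\sup_{0\le s\le2}|W^{\theta'}(t_r+s)-W^{\theta'}(t_r)|\le jr, \tag{9}$$
$$\Big\|\sum_{0\le i<t_r}\big(W^{\theta'}(i+1)-W^{\theta'}(i)\big)\big(P^\perp_{\theta'}x(i)\big)^{\mathsf T}\Big\|\le j\,t_r^{2/3}. \tag{10}$$
The set estimate $\Theta_k$ is the first nonempty set among $H_1(k),\dots,H_k(k)$, and is empty if there is none. It is compact and known at time $\tau_k$. All choices from compact sets below are made lexicographically, which makes them measurable.

## III. Main Results

It remains to define the control on $[\tau_k,t_{k+1})$. If $\Theta_k$ is empty, take $u=0$. Otherwise choose $\theta_k=(A_k,B_k,\Sigma)\in\Theta_k$ and put
$$\Pi_k=\Pi(\theta_k),\qquad \delta_k=\operatorname{diam}\Theta_k+1/k,\qquad \epsilon_k=1/\log(e+1/\delta_k).$$
Let $X_k\geq0$ be the solution of
$$A_k^{\mathsf T}X_k+X_kA_k+Q+\epsilon_k\Pi_k-X_kB_kR^{-1}B_k^{\mathsf T}X_k=0 \tag{11}$$
obtained by lifting the stabilizing solution on $\mathbb R^n/N^+(\theta_k)$. Put $K_k=-R^{-1}B_k^{\mathsf T}X_k$.

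At each integer $i\in[\tau_k,t_{k+1})$, fit the last unit of data:
$$\hat\theta_i\in\operatorname*{arg\,min}_{\theta'\in\Theta_k}\ \sup_{i-1\le s\le i}|W^{\theta'}(s)-W^{\theta'}(i-1)|. \tag{12}$$
With $\hat\Pi_i=\Pi(\hat\theta_i)$, apply
$$u(t)=K_k\hat\Pi_i\,x(t),\qquad t\in[i,i+1). \tag{13}$$
The slowly updated gain $K_k$ regulates the state modulo $N^+$. The frequently updated projector $\hat\Pi_i$ removes the growing component. The closed loop is linear on each unit interval, so it has a unique global solution.

In the next three theorems, Assumption 2.4 holds, $\mathcal C$ contains no obstruction, and the law (8)–(13) is used. The system $\theta\in\mathcal C$ and the initial state are arbitrary.

**Theorem 3.1 (Strong Consistency).** *Almost surely, $\theta^\circ\in\Theta_k$ for all large $k$, and $\operatorname{diam}\Theta_k\to0$. In particular, $B_k\to B$ and $A_k|_{\mathcal R_0}\to A|_{\mathcal R_0}$.*

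**Theorem 3.2 (Stability modulo $N^+$).** *Almost surely, $|\Pi x(t)|+\|u\|_t\le t^{o(1)}$.*

**Theorem 3.3 (Optimality).** *Almost surely, $J=J^*(\theta)$.*

The absence of obstructions cannot be weakened.

**Theorem 3.4 (Necessary and Sufficient Condition).** *Under Assumption 2.4, an optimal adaptive law on $\mathcal C$ exists if and only if $\mathcal C$ contains no obstruction. If $\mathcal S\subset\mathcal C$ is an obstruction, then for every adaptive law and every $x(0)$,*
$$J>J^*(\theta)\quad a.s.$$
*for almost every $\theta$ with respect to the volume measure of $\mathcal S$.*

**Corollary 3.5.**

1. *An optimal adaptive law exists on any class satisfying Assumption 2.4 on which $N^+$ takes finitely many values. In particular, one law is optimal for all stabilizable systems with $N^+=0$, with arbitrary $D$.*
2. *An optimal adaptive law on the class of all stabilizable systems with $\Sigma>0$ exists if and only if $Q=0$ or $\operatorname{rank}Q\ge n-1$.*

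**Remark 3.6.** For a detectable system, $X$ is the stabilizing solution of (3). Moreover, finite cost then implies $\int_0^T|x|^2=O(T)$, by output injection. So Corollary 3.5(1) and Theorem 3.1 give the stability, consistency and optimality conclusions of [5], for a different law. Our law establishes existence; we do not claim that it is computationally efficient.

**Example 3.7.** Let $n=4$, $m=2$, $Q=\operatorname{diag}(1,0,0,0)$ and $\Sigma=I$. Let $\mu$ be known, let $\beta\in(0,1)$ be unknown, and take
$$Ax+Bu=\big(x_2-\beta x_3,\ \ \beta x_3+u_1,\ \ x_3+u_1,\ \ (\mu+\beta)x_4+u_2\big)^{\mathsf T}.$$
An optimal adaptive law exists if and only if $\mu\ge1$. The state $x_4$ affects neither the cost nor the other states. When it grows faster than $x_3$, however, it reveals $\beta$ precisely enough to cancel the growth of $x_3$ in the feedback.

## IV. Proofs

### A. Proof of Theorem 3.1

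*Step 1: reduction to $\theta^\circ$.* By stabilizability, the component of $x$ orthogonal to $\mathcal R_0$ solves a stable deterministic equation. Hence $\varrho=(A-A^\circ)x$ is deterministic and decays exponentially, and
$$W^{\theta^\circ}(t)=W(t)+\int_0^t\varrho\,ds.$$
The triple $\theta^\circ$ is stabilizable and has the same $\mathcal R$ and $\mathcal R_0$ as $\theta$. It also has the same $N^+$, because all unstable modes lie in $\mathcal R$. So $\theta^\circ$ belongs to one of the pieces.

We also have $J^*(\theta^\circ)=J^*(\theta)$. This needs proof only when $N^+=0$. In that case the compressions of $X(\theta)$ and $X(\theta^\circ)$ to $\mathcal R_0$ both solve the ARE of the subsystem on $\mathcal R_0$. They coincide by Lemma 2.1, and $\operatorname{Im}\Sigma\subset\mathcal R_0$.

*Step 2: the true model survives.* The quadratic variation equals $\Sigma$ a.s. At $\theta^\circ$, the left side of (9) is $O(r)$ a.s. by the Borel–Cantelli lemma.

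The process $\bar x=P^\perp_\theta x$ does not depend on the control. It solves a linear equation on $\mathcal R^\perp$ with Hurwitz matrix $\bar A=P_\theta^\perp A^\circ$, and it has bounded second moments. So the sum in (10) at $\theta^\circ$ has second moment $O(t_r)$. By Chebyshev's inequality and Borel–Cantelli, it is $O(t_r^{2/3})$ a.s.

Since each set is listed infinitely often, there is a random $j^*$ with $\theta^\circ\in H_{j^*}(k)$ for all $k$. The sets $H_j(k)$ decrease in $k$, so the index defining $\Theta_k$ is eventually constant. From then on the $\Theta_k$ are nested nonempty compact sets. It suffices to show that any $\theta'$ in their intersection equals $\theta^\circ$.

*Step 3: the controllable part.* Put $\Delta_A=A'-A^\circ$ and $\Delta_B=B'-B$. Applying (9) to both models gives
$$\sup_{s\le2}\Big|\int_{t_r}^{t_r+s}(\Delta_Ax+\Delta_Bu)\,dt\Big|=O(r).$$
Fix a coordinate vector $q\in\mathbb R^m$. Almost surely $q_r\to q$ along a subsequence. Let $u^q=q\,1_{[1,2]}$, and let $x^q$ be the noise-free response to $u^q$ from the zero state. Along the subsequence, uniformly on $[0,2]$,
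$$x(t_r+s)=e^{A^\circ s}x(t_r)+r!\,(x^q(s)+o(1)).$$
After division by $r!$, the function $s\mapsto\int_0^s(\Delta_Ax^q+\Delta_Bu^q)$ is seen to be a uniform limit of functions
$$s\mapsto\int_0^s\Delta_Ae^{A^\circ t}y\,dt,\qquad y\in\mathbb R^n.$$
These form a finite-dimensional space of analytic functions, so the limit is analytic. It vanishes on $[0,1]$, hence on $[0,2]$. Differentiating at $s=1+$ gives $\Delta_Bq=0$ and $\Delta_A(A^\circ)^jBq=0$ for all $j$. Therefore $B'=B$, $\Delta_A\mathcal R=0$ and $P^\perp_{\theta'}=P^\perp_\theta$.

*Step 4: the part reached by noise.* Now (10), applied to both models, gives
$$\Delta_A\,\frac1{t_r}\sum_{i<t_r}\int_i^{i+1}\bar x(s)\,ds\ \bar x(i)^{\mathsf T}\to0 .$$
By the ergodic theorem, the average converges a.s. to $\int_0^1e^{\bar As}ds\,\Gamma$, where $\Gamma$ is the stationary covariance of $\bar x$. The range of $\Gamma$ is the $\bar A$-invariant space $P^\perp_\theta\mathcal R_0$. The integral is invertible because $\bar A$ is Hurwitz. Hence $\Delta_A\mathcal R_0=0$.

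Both models thus have the same $\mathcal R_0$, and both state matrices equal $-I$ on its orthogonal complement. So $\theta'=\theta^\circ$. ∎

### B. Proof of Theorem 3.2

We need the following lemma.

**Lemma 4.1.** *For $\theta'$ near $\theta$ with the same $\dim N$ and $\dim N^+$, we have $\|\Pi(\theta')-\Pi(\theta)\|\le C|\theta'-\theta|$ and*
$$|\Pi(\theta')y|\le C\sum_{j<n}|(A'-A)A^jy|,\qquad y\in N^+(\theta). \tag{14}$$

In this subsection and the next, $\theta$, $A$ and $W$ stand for $\theta^\circ$, $A^\circ$ and $W^{\theta^\circ}$. We take $k$ large, so that $\theta\in\Theta_k$. By Theorem 3.1,
$$\epsilon_k\to0,\qquad \delta_k\epsilon_k^{-2}\to0,\qquad \epsilon_k^{-1}\le\log(e+k).$$
Put $z=\Pi x$, and put $\tilde u=u-K_kz$ on $[\tau_k,t_{k+1})$. Then
$$dz=\Pi(Az+Bu)\,dt+\Pi\,dW,\qquad x^{\mathsf T}Qx=z^{\mathsf T}Qz.$$
Define
$$\omega_i=\sup_{i-1\le s\le i+1}|W(s)-W(i-1)|,\qquad m_i^2=\int_{i-1}^{i+1}(|z|^2+|u|^2)\,ds.$$
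Almost surely, $\omega_i=O(\sqrt{\log i})$ and $\sum_{i\le T}\omega_i^2=O(T)$. In particular, $\omega_i=O(k)$ for $i\le t_{k+1}$.

*Step 1: the gains.* One fixed gain stabilizes all systems near $\theta$, so the $X_k$ are bounded. Every limit point is a nonnegative solution of (3) that vanishes on $N^+$. By Lemma 2.1, $X_k\to X$ and $K_k\to K$.

Testing (11) on a unit eigenvector of $X_k$ in $\operatorname{Im}\Pi_k$ shows that its eigenvalue is at least $c\epsilon_k$. Hence
$$c\epsilon_k|z|^2\le z^{\mathsf T}X_kz\le C|z|^2,\qquad z\in\operatorname{Im}\Pi.$$
Complete the square in (11), and then replace $(A_k,B_k,\Pi_k)$ by $(A,B,\Pi)$. The error is $O(\delta_k)(|z|^2+|u|^2)$. So for $z\in\operatorname{Im}\Pi$ and all $u$,
$$2z^{\mathsf T}X_k\Pi(Az+Bu)+z^{\mathsf T}Qz+u^{\mathsf T}Ru\le-\tfrac12\epsilon_k|z|^2+C|u-K_kz|^2. \tag{15}$$
In particular, $\Phi_k=\Pi(A+BK_k)|_{\operatorname{Im}\Pi}$ satisfies $\|e^{\Phi_ks}\|\le C\epsilon_k^{-1/2}e^{-c\epsilon_ks}$.

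*Step 2: the projection error.* If $N^+=0$, all the projectors equal $I$ and $\tilde u=0$. Otherwise $\Theta_k$ lies in one of the smooth families of Lemma 2.7(2).

Fix an integer $i\in[\tau_k,t_{k+1})$ and put
$$y(s)=e^{A(s-i+1)}(I-\Pi)x(i-1)\in N^+.$$
The difference $(I-\Pi)x-y$ starts from zero at time $i-1$, and it solves a linear equation driven by $z$, $u$ and $W$. Hence
$$\|x-y\|_{L^2[i-1,i+1]}\le C(m_i+\omega_i).$$
Write $\hat\theta_i=(\hat A,\hat B,\Sigma)$. Since $\theta$ competes in (12),
$$\sup_{i-1\le s\le i}\Big|\int_{i-1}^s\big[(\hat A-A)x+(\hat B-B)u\big]dt\Big|\le2\omega_i .$$
The same expression with integrand $(\hat A-A)y$ is therefore at most $C(\omega_i+\delta_km_i)$. By (F1) and (14),
$$|(\hat A-A)y(t)|+|\hat\Pi_iy(t)|\le C(\omega_i+\delta_km_i),\qquad t\in[i-1,i+1]. \tag{16}$$
On $[i,i+1)$ we have
$$\tilde u=K_k\hat\Pi_iy+K_k(\hat\Pi_i-\Pi)(x-y). \tag{17}$$
It follows that $\|\tilde u\|_{i+1}\le C(\omega_i+\delta_km_i)$.

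*Step 3: closing the loop.* Let $Z_k$ be the supremum of $|z|$ on $[\tau_k,t_{k+1}]$. Let $E_k$ be the maximum of $\|\tilde u\|_{i+1}$ over the integers $i\in[\tau_k,t_{k+1})$, and let $r_k=|z(t_k)|+k!$. During the probe, $|z|+|u|\le Cr_k$. Variation of constants and Step 2 give
$$Z_k\le C\epsilon_k^{-3/2}(r_k+E_k),\qquad E_k\le Ck+C\delta_k(r_k+Z_k+E_k).$$
Since $\delta_k\epsilon_k^{-3/2}\to0$, we obtain $Z_k\le C\epsilon_k^{-3/2}r_k$ and $E_k\le Ck+o(r_k)$. Thus
$$r_{k+1}\le C(\log k)^{3/2}r_k+(k+1)!,$$
and so
$$r_k=O(k!),\qquad Z_k=o((k+1)!),\qquad E_k=o(k!). \tag{18}$$
The theorem follows because $(k+1)!=t_k^{o(1)}$. ∎

### C. Proof of Theorem 3.3

The next lemma shows that hidden trajectories of nearby models can be compared by linearization, even though they are exponentially large.

**Lemma 4.2.** *Let $(\theta,\xi)$ be a regular pair, numbered so that $\alpha_1\ge\dots\ge\alpha_l$. There are analytic coordinates $\sigma=(\sigma_1,\dots,\sigma_{l+1})$ on $\mathcal E$, defined on a box centered at $(\theta,\xi)$, with the properties below. Some of the blocks $\sigma_a$ may be empty.*

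*Let $v^\sigma$ be the trajectory (7) of the point $\sigma$, and let $\dot v^\sigma$ be its linear term at $\sigma=0$. Neither depends on $\sigma_{l+1}$. Call $\sigma$ **$(t,b)$-small** if $|\sigma_a|\le t^be^{-\alpha_at}$ for all $a\le l$. For each $b>0$ there is $b'$ such that the following hold for large $t$, uniformly.*

1. *If $\sigma$ is in the box and is $(t,b)$-small, then $v^\sigma-v-\dot v^\sigma=O(e^{-ct})$ and $\dot v^\sigma=O(t^{b'})$ in $C^2[0,t]$.*
2. *Let $(\theta',\xi')\in\mathcal E$, with $\theta'$ in a fixed small neighborhood of $\theta$, and put $v'(s)=e^{A's}\xi'$. If $\|v'-v\|_t\le t^b$, then $\xi'-\xi=O(e^{-ct})$, and $(\theta',\xi')$ is a $(t,b')$-small point of the box.*
3. *If $\|\dot v^\sigma\|_t\le t^b$, then $\sigma$ is $(t,b')$-small.*

Differentiating $\partial v=Av$, $Kv=0$ and $\Pi v=0$ along a tangent vector of $\mathcal E$ gives
$$(\partial-A)\dot v=\dot Av,\qquad K\dot v=-\dot Kv,\qquad \Pi\dot v=-\dot\Pi v. \tag{19}$$

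In Steps 1 and 2, suppose $N^+\ne0$. By Theorem 3.2 the representation (5) holds. Also $|\rho(t)|\le t^{o(1)}$, because $\rho$ is determined by $\Pi\rho=z$ and $P^+\rho$.

*Step 1: the probes make $\xi$ generic.* We show that $\mathsf p_\theta(\xi)\ne0$ a.s.

Choose $c>0$ with $\|e^{-As}|_{N^+}\|\le Ce^{-2cs}$. The limit of $\Phi_k$ has its spectrum in the closed left half-plane. So $\|e^{\Phi_ks}\|\le Ce^{cs}$ for large $k$, and (18) gives $|z(\tau_k+s)|\le Ce^{cs}k!$ up to time $t_{k+1}$.

On $[\tau_k,t_{k+1})$ we have $u-Kx=(K_k-K)z+\tilde u$. This interval therefore contributes $o(k!)$ to the integral (5) at $t=\tau_k$. Later times contribute $o(1)$ by Theorem 3.2. Hence
$$e^{A\tau_k}\xi=P^+e^{2A}x(t_k)+k!\,\big(Y_k+o(1)\big),\qquad Y_k=P^+\!\int_0^1e^{A(1-s)}Bq_k(s)\,ds .$$

Polynomial inputs of degree less than $2n$ reach every point of $\mathcal R$ in unit time. This follows by Hermite interpolation in the Brunovský form of the controllable subsystem. Since $N^+\subset\mathcal R$, the $Y_k$ are i.i.d. with a log-concave density of bounded support on $N^+$.

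Consider the polynomial
$$y\mapsto\mathsf p_\theta\big(e^{-A\tau_k}(P^+e^{2A}x(t_k)+k!\,y)\big),$$
and let $\mathsf p_k$ be its multiple of unit norm in $L^2$ of the law of $Y_1$. Then $\mathsf p_k$ is independent of $Y_k$, and its degree and coefficients are bounded. On the event $\{\mathsf p_\theta(\xi)=0\}$ we have $\mathsf p_k(Y_k)\to0$. By (F3) and Fatou's lemma, this event has probability zero.

*Step 2: the projection error is negligible.* By Step 1 and Lemma 2.7, the pair $(\theta,\xi)$ is regular and $\chi_t=O(1/t)$. Fix $t\in[i,i+1)$, take $y$ as in (16), and put
$$v'(s)=e^{\hat A(s-t)}(I-\hat\Pi_i)y(t).$$
This is a trajectory in $N^+(\hat\theta_i)$. It satisfies
$$(\partial-\hat A)(v'-y)=(\hat A-A)y,\qquad (v'-y)(t)=-\hat\Pi_iy(t).$$
By (16), $\|v'-y\|_t\le t^{o(1)}$. Moreover, $y(s)-v(s)=e^{A(s-i+1)}(I-\Pi)\rho(i-1)$. Hence $\|v'-v\|_t\le t^{o(1)}$.

Apply Lemma 4.2(2) and (1), and set $\sigma_{l+1}=0$. We obtain an exponentially small tangent vector with $v'-v=\dot v+O(e^{-ct})$. Since $Ky=Kv=0$, equations (19) and (6) and fact (F1) give
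$$|K\hat\Pi_iy(t)|=|K(v'-v)(t)|\le C\chi_t^{1/2}\big(|\dot\theta|+\|\dot v\|_t\big)+O(e^{-ct})\le t^{-1/2+o(1)}.$$
In the first term of (17), write $K_k=K+(K_k-K)$ and use (16). For some sequence $\eta_k\to0$,
$$\|\tilde u\|_{i+1}\le\eta_k(1+\omega_i)+C\delta_km_i. \tag{20}$$
This holds trivially when $N^+=0$.

*Step 3: the cost.* Let $T\in(\tau_k,t_{k+1}]$ be an integer. Square and sum (20), use $|u|\le C|z|+|\tilde u|$, and absorb the terms in $\tilde u$. This yields
$$\int_{\tau_k}^T|\tilde u|^2\le C\eta_k^2\sum_{\tau_k\le i<T}(1+\omega_i^2)+C\delta_k^2\int_{\tau_k}^T|z|^2+C(k!)^2 .$$
Apply Itô's formula to $z^{\mathsf T}X_kz$ and use (15). Since $\delta_k^2=o(\epsilon_k)$,
$$\begin{aligned}\int_{t_k}^T(x^{\mathsf T}Qx+u^{\mathsf T}Ru)\,dt\le{}&(T-\tau_k)\operatorname{tr}(\Sigma\Pi X_k\Pi)+C\eta_k^2\sum_{\tau_k\le i<T}(1+\omega_i^2)\\&+C(k!)^2+2\int_{\tau_k}^Tz^{\mathsf T}X_k\Pi\,dW .\end{aligned}$$

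Sum over the epochs up to time $T$. The traces converge to $J^*(\theta)$, and the next two terms total $o(T)$. In the last term, the part due to $\varrho$ is bounded. The rest is a continuous local martingale with quadratic variation at most $T^{1+o(1)}$, so it is $o(T)$ a.s. The finitely many early epochs have finite cost. Hence $J\le J^*(\theta)$, and (4) gives equality. ∎

### D. Proof of Theorem 3.4

Sufficiency is Theorem 3.3. For the rest, let $\mathcal S$ be an obstruction, and fix a law and an initial state.

The regular points have full measure in $\mathcal S$. So it suffices to consider a bounded open set $\mathcal S_0$ of regular points. Draw $\theta$ from a smooth positive density on $\mathcal S_0$, and let $\mathbb P$ be the joint law of the parameter and the data. We must prove that $\Omega^*=\{J=J^*(\theta)\}$ is $\mathbb P$-null.

*Step 1: optimality makes $\xi$ generic.* On $\Omega^*$, (4) gives $\int_0^t|u-Kx|^2=o(t)$. Hence (5) holds. On $\ker P^+$ the spectrum of $A+BK$ lies in the closed left half-plane, so $\rho(t)=O(t^{n+1})$.

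Fix $\theta$, and put $\xi^{(t)}=e^{-At}P^+x(t)$. There is $c_1>0$, depending only on $\theta$, such that on $\Omega^*\cap\{\mathsf p_\theta(\xi)=0\}$ the event
$$F_t=\{|\mathsf p_\theta(\xi^{(t)})|\le e^{-c_1t}\}$$
occurs for all large $t$.

Under the exact feedback $u=Kx$, the vector $\xi^{(t)}$ is Gaussian. Its limit law on $N^+$ is nondegenerate because $\Sigma>0$. By (F3), $F_t$ then has probability at most $Ce^{-c_2t}$ for some $c_2>0$.

For the given law, put $g=\Sigma^{-1/2}B(u-Kx)$. Apply Girsanov's theorem to $g$, stopped when its energy reaches $c_2t/2$, and then the Cauchy–Schwarz inequality:
$$P_\theta\Big(F_t\cap\Big\{\int_0^t|g|^2<c_2t/2\Big\}\Big)\le e^{c_2t/4}\,(Ce^{-c_2t})^{1/2}\to0 .$$
So $\mathsf p_\theta(\xi)\ne0$ a.s. on $\Omega^*$. On this event $(\theta,\xi)$ is regular and $\liminf\chi_t>0$.

*Step 2: the posterior.* Let $\pi_t$ be the conditional law of $\theta$ given $\zeta$ and $x|_{[0,t]}$. Since $\Sigma>0$ and the drift is locally square integrable, the likelihood formula for diffusion-type processes applies [22, Ch. 7]. It shows that $\pi_t$ has density proportional to $e^{L_t(\theta')}$ with respect to the prior, where
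$$L_t(\theta')=\int_0^tf^{\mathsf T}\Sigma^{-1}dW-\frac12\int_0^tf^{\mathsf T}\Sigma^{-1}f\,ds,\qquad f=(A'-A)x+(B'-B)u. \tag{21}$$

Integrals of $C^1$ functions against $dW$ are defined pathwise, by parts. With this convention,
$$\int_0^tx\,dW^{\mathsf T}-\int_0^tv\,dW^{\mathsf T}=\rho(t)W(t)^{\mathsf T}-\int_0^t(A\rho+Bu)W^{\mathsf T}ds-\int_0^tdW\,W^{\mathsf T}-\Sigma t .$$
Almost surely on $\Omega^*$, this difference and $\int_0^tu\,dW^{\mathsf T}$ grow at most polynomially.

Write $K'=K(\theta')$ and $\Pi'=\Pi(\theta')$. For $\eta>0$, let $G_t^\eta$ be the set of $\theta'\in\mathcal S_0$ with
$$|u(t)-K'x(t)|\le\eta,\qquad \big\|x-e^{A'(\cdot-t)}(I-\Pi')x(t)\big\|_t\le t^{n+2}.$$
This set is determined by the data up to time $t$. On $\Omega^*$, the true $\theta$ belongs to $G^\eta_t$ for a set of times of density one.

*Step 3: the posterior cannot concentrate on $G_t^\eta$.* We claim that, a.s. on $\Omega^*$, there is $\kappa>0$ with the following property. For every $\eta>0$, the times $t$ at which
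$$\pi_t\big(G_t^\eta\cap\{|\theta'-\theta|<\kappa\}\big)\le\eta/\kappa \tag{22}$$
have lower density at least $\kappa$. Fix a sample point, and use the coordinates of Lemma 4.2 at $(\theta,\xi)$.

*(a) A direction that changes the optimal input.* By sensitivity, for each large integer $i$ there is $\dot\theta$ with
$$0<|\dot\theta|+\|\dot Av\|_i\le C\|\dot Kv\|_i.$$
Lift it to a tangent vector of $\mathcal E$ with $\dot v(i)\perp N^+$. This is possible because varying $\xi$ changes $\dot v(i)$ by an arbitrary element of $N^+$. By (19) and the derivative of (14),
$$|\dot v(i)|=|\dot\Pi v(i)|\le C\|\dot Av\|_i.$$
Using (19) again, $\|\dot v\|_i\le C\|K\dot v\|_i$.

Normalize so that $\|\dot v\|_i=1$. Let $\sigma^*$ be the coordinates of this tangent vector, with the last block set to zero. By Lemma 4.2(3), $\sigma^*$ is $(t,b)$-small for $t\in[i-1,i]$, with $b$ fixed. By (F1), there is $\kappa_0>0$, independent of $i$, such that $|K\dot v(t)|\ge2\kappa_0$ on a subinterval of $[i-1,i]$ of length $\kappa_0$. Fix $t$ in this subinterval.

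*(b) Lifting the posterior to $\mathcal E$.* Given $\theta'\sim\pi_t$, put
$$\xi'=e^{-A't}\big((I-\Pi')x(t)+Y\big),$$
where $Y$ is standard Gaussian on $N^+(\theta')$. In the coordinates $\sigma$, the law $\hat\pi_t$ of $(\theta',\xi')$ has a density $p_t$ with
$$\log p_t(\sigma)=L_t(\theta')-\tfrac12\big|(I-\Pi')(v^\sigma(t)-x(t))\big|^2+t\operatorname{tr}\big(A'|_{N^+(\theta')}\big)+\phi(\sigma)+\text{const}. \tag{23}$$
Here $\phi$ is smooth and does not depend on $t$.

Let $\hat G$ be the set of pairs with $\theta'\in G_t^\eta$, $|\theta'-\theta|<\kappa_1$ and $|Y|\le1$, where $\kappa_1$ is a small constant. These pairs satisfy $\|v'-v\|_t\le t^{n+3}$. By Lemma 4.2(2), they lie well inside the box and are $(t,b)$-small, after enlarging $b$.

*(c) Shifting along the direction.* For $\sigma\in\hat G$ and $|h|\le2$, a subscript $h$ denotes the value at $\sigma+h\sigma^*$. The matrices $A_h,B_h,K_h,\Pi_h$ vary with $h$ only by $O(e^{-ct})$. By Lemma 4.2(1), $v_0-v$ is polynomially bounded and
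$$v_h=v_0+h\dot v+O(e^{-ct})\quad\text{in }C^2[0,t].$$
The identity $(A_h-A)v=(\partial-A_h)(v_h-v)$ therefore gives
$$(A_h-A)v=(A_0-A)v+h(\partial-A_0)\dot v+O(e^{-ct})\quad\text{in }C^1[0,t].$$
The first term on the right is polynomially bounded, and $\int_0^t|(\partial-A_0)\dot v|^2\le C$ by (F1).

Insert $x=v+\rho$ in (21) and (23). Every exponentially small error is multiplied by a polynomially bounded quantity. Thus, up to a uniform $o(1)$, $\log p_t(\sigma+h\sigma^*)$ is a quadratic polynomial in $h$ whose $h^2$-coefficient is bounded. Its linear term is nonnegative for one of the signs of $h$. Hence
$$p_t(\sigma)\le C\big(p_t(\sigma+h\sigma^*)+p_t(\sigma-h\sigma^*)\big),\qquad\sigma\in\hat G,\quad 0\le h\le1. \tag{24}$$

Since $K_hv_h=0$, we also have
$$K_hx(t)=K_h\big(x(t)-v_h(t)\big)=K_0x(t)-hK_0\dot v(t)+o(1).$$
Here $|K_0\dot v(t)|\ge\kappa_0$ if $\kappa_1$ is small. The values of $K'x(t)$ on $\hat G$ differ by at most $2\eta$. So for large $t$ the translates
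$$\hat G+h\sigma^*,\qquad h\in(3\eta/\kappa_0)\mathbb Z\cap[-1,1],$$
are disjoint.

Integrate (24) over $\hat G$ and sum over the positive values of $h$. This gives $\hat\pi_t(\hat G)\le C\eta$, with $C$ independent of $t$ and $\eta$. Finally, $\hat\pi_t(\hat G)$ is a fixed positive multiple of $\pi_t(G_t^\eta\cap\{|\theta'-\theta|<\kappa_1\})$. The claim follows for small $\kappa$.

*Step 4: conclusion.* Let $\Omega_\kappa\subset\Omega^*$ be the event that the claim holds with a given $\kappa$ for all rational $\eta$. Partition $\mathcal S_0$ into $M<\infty$ Borel sets of diameter less than $\kappa$, and let $S(\theta)$ be the one containing $\theta$. Conditioning on the data up to time $t$ gives
$$\mathbb P\big(\theta\in G_t^\eta,\ \ \pi_t(G_t^\eta\cap S(\theta))\le\eta/\kappa\big)\le M\eta/\kappa .$$
On $\Omega_\kappa$, the event on the left occurs at a set of times of lower density at least $\kappa$. Averaging over $t$ and applying Fatou's lemma yields
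$$\kappa\,\mathbb P(\Omega_\kappa)\le M\eta/\kappa.$$
Letting $\eta\to0$ gives $\mathbb P(\Omega_\kappa)=0$. Up to a null set, $\Omega^*=\bigcup_j\Omega_{1/j}$, so $\mathbb P(\Omega^*)=0$. Fubini's theorem and (4) finish the proof. ∎

### E. Proofs of Corollary 3.5 and Example 3.7

If $N^+$ takes finitely many values, it is locally constant on every smooth family. Then $KN^+=0$ implies $\dot KN^+=0$, so $\chi_t=0$. This proves part 1.

If $\operatorname{rank}Q\ge n-1$, then $N^+\in\{0,\ker Q\}$ and part 1 applies. If $Q=0$, then $u=0$ is optimal.

In the remaining case, choose a basis $\mathbf e_1,\dots,\mathbf e_n$ in which $Q=\operatorname{diag}(1,0,0,Q')$, and take $\Sigma=I$. Use the first three drift components of Example 3.7, and the drift $-x_j$ for $j>3$. The pair $(x_1,\ x_2-\beta x_3)$ is a double integrator with input $(1-\beta)u_1$. It follows that the system is stabilizable and that $N^+$ is spanned by $y_1=\beta\mathbf e_2+\mathbf e_3$, with eigenvalue $1$.

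The first column of $B$ is $(1-\beta)\mathbf e_2+y_1$. So the first entry of $B^{\mathsf T}X\mathbf e_2$ is $(1-\beta)\mathbf e_2^{\mathsf T}X\mathbf e_2$, which is positive because $\mathbf e_2\notin N$. Differentiating $Ky_1=0$ in $\beta$ gives
$$\dot Ky_1=-K\mathbf e_2\ne0.$$
By Lemma 2.5(3), this curve is an obstruction. This proves part 2.

In Example 3.7 we have in addition $\dot K\mathbf e_4=0$ and $\dot A\mathbf e_4=\mathbf e_4$. If $\mu\ge1$, then $\mu+\beta>1$ for all $\beta$, and Lemma 2.5(3) shows that no point is sensitive. If $\mu<1$, any open interval on which $\mu+\beta<1$ and $\mu+\beta\ne0$ is an obstruction. ∎

## V. Conclusions

We have characterized the existence of an optimal adaptive LQG law on semialgebraic classes of stabilizable systems, assuming nondegenerate noise wherever hidden exponentially unstable modes occur. Detectability is not necessary. What matters is whether the growing hidden trajectories reveal the parameters faster than they amplify errors in the optimal gain.

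Several questions remain open. These include the condition for unstabilizable systems, the case of degenerate noise together with hidden unstable modes, and the construction of efficient laws with convergence rates.

## Appendix

**Proof of Lemma 2.1.** The quotient system on $\mathbb R^n/N$ is stabilizable and observable. Its ARE has a unique nonnegative solution, which is positive definite and stabilizing [21]. Let $X$ be its lift.

Let $X'\ge0$ be any solution of (3) that vanishes on $N^+$. By (3), $\ker X'$ is $A$-invariant and contained in $\ker Q$. So $N^+\subset\ker X'\subset N$.

Suppose $\ker X'\ne N$. Then there are a complex vector $y\in N\setminus\ker X'$ and a number $\lambda$ with $\operatorname{Re}\lambda\le0$ such that $(A-\lambda)y\in\ker X'$. Equation (3) gives
$$2\operatorname{Re}\lambda\ y^*X'y=|R^{-1/2}B^{\mathsf T}X'y|^2.$$
Hence $\operatorname{Re}\lambda=0$ and $B^{\mathsf T}X'y=0$. Applying (3) to $y$ now gives $A^{\mathsf T}X'y=-\lambda X'y$, which contradicts stabilizability. Thus $\ker X'=N$ and $X'=X$.

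For (4), suppose that either side is finite. Then $x$ modulo $N$ is the state of a stable system driven by $W$ and by an input of energy $O(T)$. This follows by output injection if the left side is finite, and from the feedback $K$ if the right side is finite. So $\int_0^T|Xx|^2=O(T)$.

By Itô's formula and the martingale strong law,
$$\int_0^T(x^{\mathsf T}Qx+u^{\mathsf T}Ru)\,dt+x(T)^{\mathsf T}Xx(T)=T\operatorname{tr}(\Sigma X)+\int_0^T|u-Kx|_R^2\,dt+o(T).$$
This gives "$\le$" in (4). For "$\ge$", evaluate the identity at a time $T'\in[T,T+\sqrt T]$ with $x(T')^{\mathsf T}Xx(T')=O(\sqrt T)$. ∎

**Proof of Lemma 2.5.** The functions $s^je^{\lambda_as}$ are linearly independent. Hence, uniformly in $t$, $\xi$ and the matrix $M$,
$$\|Mv\|_t^2\asymp\sum_a\sum_{j<n}|M(A-\lambda_a)^je^{At}\xi_a|^2. \tag{25}$$
The right side is a finite sum of terms $t^ke^{2\alpha_at}$, with coefficients polynomial in $(M,\xi)$.

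Let $G_A$ and $G_K$ be the matrices of these quadratic forms for $M=\dot A$ and $M=\dot K$, in an orthonormal basis of $T_\theta\mathcal S$. Then
$$\chi_t\asymp\operatorname{tr}\big((I+G_A)^{-1}G_K\big)=F_1/F_2,\qquad F_2=\det(I+G_A).$$
Both $F_1$ and $F_2$ are finite sums of terms $c(\xi)t^ke^{\alpha t}$, with polynomial $c$ and integer $k$.

Collect the terms with equal $(\alpha,k)$, and discard those whose coefficient vanishes identically. Order the rest lexicographically. If $F_1\equiv0$, take $\mathsf p_\theta=1$. Otherwise let $\mathsf p_\theta$ be the product of the two leading coefficients. Off its zero set, $F_1/F_2=O(1/t)$ if the leading pair of $F_1$ is smaller than that of $F_2$, and $\liminf F_1/F_2>0$ otherwise. This proves part 1.

The map $K$ is semialgebraic by Lemma 2.1. Tangent spaces, derivatives, eigenvalues and spectral projectors are first-order definable. The comparison above involves a bounded number of exponents and coefficients formed from them. This proves part 2. The formula is uniform when $\mathcal S$ is a section of a semialgebraic set at a variable $\Sigma$.

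For simple eigenvalues and all $\xi_a\ne0$, (25) becomes $\|Mv\|_t^2\asymp\sum_ae^{2\alpha_at}|My_a|^2$. A direction as in part 3 therefore keeps $\chi_t$ away from zero. If there is no such direction, each $\dot Ky_a$ is a real-linear function of $(\dot Ay_b)_{\alpha_b>\alpha_a}$, and $\chi_t\to0$. ∎

**Proof of Lemma 2.7.** Regularity is a first-order condition. An analytic map on a connected manifold has locally constant rank exactly where its rank is maximal, and this set is open and dense.

In a local trivialization of $\mathcal E$, the minors of the differentials of the maps $(\gamma_a)_{a\in I}$ are polynomials in $\xi$. So are the leading coefficients of the $c_a$. At a regular point, choose maximal minors and real components of the leading coefficients that are nonzero at one regular pair. Multiplying $\mathsf p_\theta$ by them proves part 1.

For part 2, take a cylindrical decomposition with the entries of $\Sigma$ as the first coordinates, such that $\dim N$ and $\dim N^+$ are constant on each cell. The sections of the cells are smooth families. In each section the sensitive points have empty interior, since a nonempty interior would be an obstruction.

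From each cell, keep the points that are interior, within their section, to the set of regular points that are not sensitive. These form a semialgebraic piece with the required property. By (F2), the remainder is semialgebraic and its sections have smaller dimension. Repeat the construction on the remainder. It ends after finitely many rounds. ∎

**Proof of Lemma 4.1.** Let $\mathcal O'$ be the matrix with block rows $QA'^j$, $j<n$. Its rank is constant for the parameters considered. So the orthogonal projector $P_{N'}$ onto $N'=N(\theta')$ is the Riesz projector of $\mathcal O'^{\mathsf T}\mathcal O'$ for a fixed small circle around zero.

Since $\dim N^+$ is constant, $N^+(\theta')$ is the range of the Riesz projector of $A'P_{N'}$ for a fixed contour in the open right half-plane. Thus $\Pi$ is locally the restriction of an analytic function. This gives the first bound.

Let $\eta$ be the sum in (14), and let $p$ be the characteristic polynomial of $A|_{N^+}$. Telescoping gives $A'^jy-A^jy=O(\eta)$ for $j\le n$. Hence $\mathcal O'y=O(\eta)$ and $p(A')y=O(\eta)$.

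The nonzero singular values of $\mathcal O'$ are bounded below. So $y=y'+O(\eta)$ with $y'\in N'$, and $p(A')y'=O(\eta)$. The map induced by $A'$ on $N'/N^+(\theta')$ is bounded, and its spectrum lies in the closed left half-plane, away from the roots of $p$. Therefore $p(A')$ has a uniformly bounded inverse on this quotient, and $\Pi(\theta')y'=O(\eta)$. ∎

**Proof of Lemma 4.2.** For $a=1,\dots,l$ in turn, let $\sigma_a$ be a maximal list of real components of $\gamma_a-\gamma_a(\theta,\xi)$ whose differentials, together with those already chosen, are independent. Complete these functions to a chart by $\sigma_{l+1}$. Since $(\gamma_1,\dots,\gamma_a)$ has constant rank, $\gamma_a$ depends only on $\sigma_1,\dots,\sigma_a$ on a small box. Write $v_a(s)=e^{\lambda_as}c_a(s)$.

*Part 1.* The term $v_a^\sigma$ depends only on coordinates of size at most $t^be^{-\alpha_at}$. Along the segment from $0$ to $\sigma$, the eigenvalue $\lambda_a$ changes by an exponentially small amount. So the first and second $\sigma$-derivatives of $v_a^\sigma$ are $O(t^{n+2}e^{\alpha_at})$ in $C^2[0,t]$. By Taylor's formula, the linear term is $O(t^{b+n+2})$ and the remainder is $O(t^{2b+n+2}e^{-\alpha_at})$.

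*Part 2.* The clusters $\{\lambda_a,\lambda_a'\}$ are uniformly separated. By Bézout's identity, $v_a'-v_a$ is obtained from $v'-v$ by a differential operator with bounded constant coefficients. By (F1), $v_a'-v_a$ and its derivatives up to order $n$ are $O(t^b)$ on $[t-1,t]$.

Apply $(\partial-\lambda_a')^{d_a}$, which annihilates $v_a'$. This gives $e^{At}(A-\lambda_a')^{d_a}\xi_a=O(t^b)$, and hence
$$(A-\lambda_a')^{d_a}\xi_a=O(t^{b+n}e^{-\alpha_at}).$$
By regularity, the vectors $(A-\lambda_a)^j\xi_a$, $j<d_a$, are independent. When the left side is expanded in these vectors, the last one has coefficient $d_a(\lambda_a-\lambda_a')$. Hence $\lambda_a'-\lambda_a=O(t^{b+n}e^{-\alpha_at})$.

It follows that
$$e^{\lambda_a's}(c_a'-c_a)(s)=(v_a'-v_a)(s)-(e^{\lambda_a's}-e^{\lambda_as})c_a(s)$$
is polynomially bounded on $[t-1,t]$. So the coefficients of $c_a'-c_a$ are at most a power of $t$ times $e^{-\alpha_at}$. Now $\xi'=\sum_ac_a'(0)$, and $\sigma_a$ consists of components of $\gamma_a'-\gamma_a$. This proves part 2.

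*Part 3.* We have
$$\dot v^\sigma(s)=\sum_ae^{\lambda_as}\big(\dot c_a(s)+s\dot\lambda_ac_a(s)\big).$$
By linear independence, the polynomial in the $a$-th term has coefficients $O(t^{b+n}e^{-\alpha_at})$. Its coefficient of $s^{d_a}$ is $\dot\lambda_a$ times the nonzero leading coefficient of $c_a$. This bounds $\dot\lambda_a$, then $\dot c_a$, and hence $\sigma_a$. ∎
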